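# Randomized Smoothing Has No Curse of Dimensionality on Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_\infty$-radius that i.i.d. smoothing can certify decays as $1/\sqrt d$, and any noise that certifies a constant radius must be very large in most pixels. We show that on log-concave data such noise can always be made harmless. For every norm, if *any* classifier is robust and accurate at radius $r$, then smoothing with a single anisotropic Gaussian certifies nearly the same accuracy at a radius independent of $d$. We assume nothing about the classifier, the labels or the rank of the data. The result follows from a new theorem on concentration of measure: under any log-concave distribution, a function that is Lipschitz in any norm is close to a function of boundedly many linear features. This extends the junta theorems of Friedgut and Austin from product spaces to all convex bodies. With input-dependent noise, the certified radius on data of unit size is $\exp(-\mathrm{poly}(1/r))$. For Gaussian smoothing, we prove that an exponential loss in $1/r$ is unavoidable, and that the $1/\sqrt d$ decay returns without log-concavity.

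## 1. Introduction

A small change to an image can alter the prediction of an accurate neural network (Szegedy et al., 2014). Certified defenses respond by proving that the prediction is constant on a ball around the input. Randomized smoothing (Lécuyer et al., 2019; Cohen et al., 2019) is among the most scalable of them. It takes a majority vote over noisy copies of the input and turns the winning probability into a radius.

Kumar et al. (2020) showed that for i.i.d. noise of variance $\sigma^2$ and fixed class probabilities, the certifiable $\ell_p$-radius is $O(\sigma/d^{1/2-1/p})$. Yang et al. (2020), Blum et al. (2020) and Wu et al. (2021) proved related limits for wider families of noise. In particular, a constant $\ell_\infty$-radius requires noise of order $\sqrt d$ in most pixels.

Several ways around this barrier have been studied. Some use more information than the top class probabilities (Li et al., 2022). Others let the noise depend on the input (Súkeník et al., 2022; Lyu et al., 2024), make it anisotropic (Eiras et al., 2021), or exploit data of approximately low rank (Awasthi et al., 2020; Pfrommer et al., 2023).

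The impossibility results say how large the noise must be. They do not decide whether it must destroy the label in a given task, and that determines whether smoothing is useful. We therefore ask: *if a task admits a robust classifier, can smoothing certify it at a radius that does not shrink with $d$?*

We prove that it can whenever the inputs are log-concave, or have bounded density with respect to a log-concave law. This covers Gaussians of any covariance and uniform distributions on arbitrary convex bodies. For inputs in $[0,1]^d$ and the $\ell_\infty$ norm, our results read as follows. The first three hold in every norm.

1. Every 1-Lipschitz function is within $\varepsilon$ in $L^2$ of a decision tree with linear tests and depth
$$T\le \exp\big(C\varepsilon^{-18}\big).$$
See Theorem 1.

2. If some classifier has robust accuracy $\alpha$ at radius $r$, then smoothing with one fixed Gaussian has certified accuracy $\alpha-\varepsilon$ at a radius that depends only on $r$ and $\varepsilon$. The certificate is that of Cohen et al. (2019), and it needs only $p_1(x)\ge 0.9$. See Theorem 6.

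3. If the noise is chosen adaptively over several rounds, this radius can be taken to be
$$\hat r=\exp\big(-\mathrm{poly}(1/r,1/\varepsilon)\big).$$
See Theorem 7.

4. There are tasks on the uniform cube for which every Gaussian scheme, adaptive or not, has $\hat r\le Ce^{-c/r}$. Without log-concavity, there are tasks with constant $r$ for which $\hat r\le C/\sqrt d$. See Theorem 8.

The first result is the main one. Friedgut (1998) proved that Boolean functions of bounded total influence are close to functions of boundedly many coordinates. Austin (2016) proved the counterpart for $\ell_\infty$-Lipschitz functions on product spaces, and De et al. (2024) proved a version for norms on Gaussian space. To our knowledge, no such theorem was known for general convex bodies, where there are neither distinguished coordinates nor any independence.

Our proof uses the recent resolution of the Kannan–Lovász–Simonovits (KLS) conjecture, which we take from Bizeul et al. (2026). The results concern existence and the dependence on $d$. We give no training algorithm, and the radii we guarantee are too small to matter at present image sizes.

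## 2. Preliminaries and Notation

The adversary is bounded in an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm, $\Phi$ for the standard Gaussian CDF and $I(\cdot\,;\cdot)$ for mutual information. The letters $C,c$ denote positive universal constants, which may change from line to line.

A distribution $\mu$ is *log-concave* if it has a density $e^{-V}$ with $V:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ convex. The property is preserved by marginals, convolutions and conditioning on convex sets. The *spread* of $\mu$ is $(\mathbb E\|X-\mathbb EX\|^4)^{1/4}$, where $X\sim\mu$. Every distribution on $[0,1]^d$ has $\ell_\infty$-spread at most one. We use two facts.

**(F1) The KLS inequality** (Bizeul et al., 2026; see also arXiv:2610.01447). There is a universal $\kappa\ge1$ such that, for every log-concave $\nu$ with covariance $A$ and every locally Lipschitz $u$,
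$$\operatorname{Var}_\nu u\le\kappa\,\mathbb E_\nu\langle A\nabla u,\nabla u\rangle .$$

**(F2)** A log-concave variable on $\mathbb R$ with variance $s^2$ has density at most $1/s$ (Lovász & Vempala, 2007).

Labels lie in $\{-1,1\}$. The *robust accuracy* of a classifier $h$ at radius $r$ is the probability, over a labelled example $(x,y)$, that $h(x')=y$ for all $\|x'-x\|\le r$.

A *Gaussian scheme* on input $x$ runs for a fixed number of rounds. In round $k$ it chooses a positive definite matrix $Q_k$ as a function of its earlier outputs, and then outputs $x+\Delta_k$ with fresh noise $\Delta_k\sim\mathcal N(0,Q_k^{-1})$. The matrices must satisfy
$$\langle Q_kv,v\rangle\le M_k^2\|v\|^2\quad\text{for all }v,$$
where the numbers $M_k$ are fixed in advance. Put $M^2=\sum_kM_k^2$. A base classifier maps the outputs to a label. The smoothed classifier returns the more likely label, whose probability is $p_1(x)$. Its prediction is constant on the open ball around $x$ of radius
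$$\Phi^{-1}(p_1(x))/M. \tag{1}$$
With one round, this is ordinary additive smoothing, and (1) is the certificate of Cohen et al. (2019) after a linear change of variables. With several rounds, (1) follows from the composition theorem for Gaussian differential privacy (Dong et al., 2022; Lyu et al., 2024). The *certified accuracy* at radius $\hat r$ is the probability that the prediction is correct and (1) is at least $\hat r$.

A *halfspace tree* is a finite binary tree in which each internal node $u$ tests whether $\langle a_u,x\rangle\le\theta_u$. It is *$\delta$-wide* for $\mu$ if every internal node satisfies
$$\|a_u\|_*\le2,\qquad \operatorname{Var}\big(\langle a_u,X\rangle\mid X\text{ reaches }u\big)\ge\delta^2 .$$

## 3. General Lipschitz Functions

We begin with the geometric theorem behind the certificates.

**Theorem 1.** *Let $X\sim\mu$ be log-concave with spread at most one, let $f:\mathbb R^d\to\mathbb R$ be 1-Lipschitz for $\|\cdot\|$, and let $0<\varepsilon<1$. There is a $c\varepsilon$-wide halfspace tree of depth at most $\exp(C\varepsilon^{-18})$ such that*
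$$\mathbb E\big(f(X)-\mathbb E[f(X)\mid\mathrm{leaf}(X)]\big)^2\le\varepsilon^2 .$$

In particular, on the unit ball of any finite-dimensional normed space, every 1-Lipschitz function is $\varepsilon$-close in $L^2$ to a function of $k(\varepsilon)$ linear functionals. The functionals must depend on $f$, as the coordinate functions on the cube show.

*Proof.* We first show that a smoothed version of $f$ has, up to a small Euclidean error, boundedly many different gradients. We then cut along those gradients until they have small variance on each leaf, and apply (F1) to the leaves.

The statement is unchanged by an affine change of coordinates if the norm is transformed with it. We may therefore assume $\mathbb EX=0$ and $\operatorname{Cov}X=I$. Then $\mathbb E\|X\|^4\le 1$ and
$$|a|^2=\mathbb E\langle a,X\rangle^2\le\|a\|_*^2\quad\text{for all }a. \tag{2}$$

We need an auxiliary noise that is small in $\|\cdot\|$ but hides Euclidean shifts as well as a standard Gaussian does. The Gaussian itself will not do, since its norm may grow with $d$.

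**Lemma 2.** *There are a universal constant $K$ and a random vector $Z$ with a smooth positive density $q$ such that $\mathbb E\|Z\|\le2$ and*
$$\int\frac{(\partial_vq)^2}{q}\le K|v|^2\quad\text{for all }v.$$

Under this noise, a Lipschitz map into Euclidean space reveals a bounded amount of information about $X$.

**Lemma 3.** *Let $w:\mathbb R^d\to\mathbb R^d$ be smooth and bounded, with $|Dw(x)v|\le L\|v\|$ for all $x,v$. If $Z$ is as in Lemma 2 and independent of $X$, then for all $s>0$,*
$$I\big(X;\,w(X)+sZ\big)\le eKL^2/s^2 .$$

When $w$ takes values in the dual unit ball, $w(X)$ can be approximately recovered from $w(X)+sZ$. It must then have few essentially different values.

**Lemma 4.** *Let $t,\eta,p\in(0,1)$. There is a smooth 1-Lipschitz $g$ with $|g-f|\le2t$, and there are $a_1,\dots,a_N$ with $\|a_j\|_*\le1$ and $\log N\le C/(t^2\eta^2p^3)$, such that*
$$\mathbb P\Big(\min_j|\nabla g(X)-a_j|^2>\eta\Big)\le p .$$

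Cutting along $a_1,\dots,a_N$ does not by itself finish the proof. The error $\nabla g(x)-a_j$ has small variance under $\mu$, but conditioning can enlarge variances. We must also cut along the directions that become large, and those cuts can enlarge others. To show that this process stops, we use the potential
$$\Psi(A)=\operatorname{tr}\big[(A-I)^2(A+I)^{-1}\big]\ge0 .$$

**Lemma 5.** *Let $\nu$ be log-concave with mean $m$ and covariance $A$, and let $a\ne0$. Split $\nu$ at the median of $\langle a,x\rangle$ into two conditional laws, with means $m\pm\xi$ and covariances $A_\pm$. For a universal constant $C_1\ge1$,*
$$\langle a,\xi\rangle^2\ge\frac{\langle Aa,a\rangle}{16},\qquad \frac{\Psi(A_+)+\Psi(A_-)}2\le\Psi(A)-|\xi|^2+C_1 .$$

The four lemmas are proved in the appendix. Set
$$t=\frac\varepsilon4,\qquad\delta^2=\frac{\varepsilon^2}{32\kappa},\qquad\eta=\frac{\delta^2}{32C_1},\qquad p=8\delta^4 .$$
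Take $g,a_1,\dots,a_N$ from Lemma 4, so that $\log N\le C\varepsilon^{-18}$. Let
$$\mathcal S=\{a:\|a\|_*\le2,\ |a|^2\le\eta\},\qquad T=\big\lceil 32N/(\delta^2p)\big\rceil .$$

We grow the tree from the root. At a node of depth less than $T$, look for $a\in\{a_1,\dots,a_N\}\cup\mathcal S$ such that $\langle a,X\rangle$ has conditional variance greater than $\delta^2$. If there is one, cut at the conditional median of $\langle a,X\rangle$. All other nodes are leaves. The tree is $\delta$-wide, its depth is at most $T\le\exp(C\varepsilon^{-18})$, and the conditional law at each node is log-concave.

Let $\pi_u$ be the probability of reaching an internal node $u$, and let $\xi_u$ be the shift of the mean at its cut. Let $n_1$ be the sum of $\pi_u$ over the cuts along $a_1,\dots,a_N$, and $n_2$ the sum over the remaining cuts. The expected depth of the leaf of $X$ is $n_1+n_2$.

The conditional means along the path of $X$ form a martingale. By (2), for each $j$,
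$$\sum_u\pi_u\langle a_j,\xi_u\rangle^2\le\operatorname{Var}\langle a_j,X\rangle\le1 .$$
Every cut along $a_j$ has $\langle a_j,\xi_u\rangle^2\ge\delta^2/16$ by Lemma 5. Hence $n_1\le16N/\delta^2$.

Every cut along some $a\in\mathcal S$ has
$$|\xi_u|^2\ge\frac{\langle a,\xi_u\rangle^2}{|a|^2}\ge\frac{\delta^2}{16\eta}=2C_1 .$$
Write $A_X$ for the covariance on the leaf of $X$. Since $\Psi(I)=0$, summing Lemma 5 over the tree gives
$$0\le\mathbb E\,\Psi(A_X)\le\sum_u\pi_u\big(C_1-|\xi_u|^2\big)\le C_1n_1-C_1n_2 .$$
Thus $n_2\le n_1$, and the expected depth is at most $32N/\delta^2$. By Markov's inequality, the leaf of $X$ has depth $T$ with probability at most $p$.

Outside an event of probability $2p$, the leaf has depth less than $T$ and $\nabla g(X)=a_j+a$ for some $j$ and some $a\in\mathcal S$. Both summands then have variance at most $\delta^2$ on the leaf, so
$$\langle A_X\nabla g(X),\nabla g(X)\rangle\le4\delta^2 .$$
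On the exceptional event, the left side is at most $\mathbb E[\|X\|^2\mid\mathrm{leaf}(X)]$, because $\|\nabla g\|_*\le1$. Applying (F1) on each leaf and then the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{Var}\big(g(X)\mid\mathrm{leaf}(X)\big)\le\kappa\big(4\delta^2+\sqrt{2p}\big)=\varepsilon^2/4 .$$
Since $|f-g|\le\varepsilon/2$, the function $f$ is within $\varepsilon$ in $L^2$ of a function of the leaf. Its conditional expectation is the closest such function. ∎

## 4. Anisotropic Gaussian Smoothing

We now turn the tree into a certificate. Consider labelled data whose input distribution is at most $\Lambda\mu$, where $\Lambda\ge1$ and $\mu$ is log-concave with spread at most $\rho$. For example, the inputs may follow $\mu$ conditioned on any set of measure $1/\Lambda$, so the classes may be separated by gaps. For $0<r\le\rho$ and $0<\varepsilon<1$, put
$$B=\frac{\Lambda\rho^2}{\varepsilon r^2}.$$

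**Theorem 6.** *Suppose some classifier has robust accuracy $\alpha$ at radius $r$. Then there are a Gaussian distribution $\mathcal N(0,Q^{-1})$ and a base classifier such that, with probability at least $\alpha-\varepsilon$ over the data, the smoothed classifier is correct, $p_1(x)\ge0.9$, and the certified radius is at least*
$$\hat r=\rho\exp\big(-\exp(CB^9)\big).$$

*Proof.* Rescale so that $\rho=1$. Let $R_\pm$ be the set of points on whose closed $r$-ball the given classifier is identically $\pm1$. These two sets are at distance at least $2r$. The function
$$f(x)=\min\{\operatorname{dist}(x,R_-),2r\}-r$$
is 1-Lipschitz and equals $\pm r$ on $R_\pm$. Hence $f(x)=ry$ with probability at least $\alpha$.

Apply Theorem 1 to $f$ and $\mu$ with error $\varepsilon_0=(2B)^{-1/2}$. This gives a $\delta$-wide tree with $\delta=c\varepsilon_0\le 1$ and depth at most $T$, where $1\le T\le\exp(CB^9)$. Let the base classifier $h$ return the sign of the $\mu$-mean of $f$ on the leaf, breaking ties arbitrarily. If $f(x)=ry$ and $h(x)\ne y$, then $f(x)$ differs from that mean by at least $r$. Therefore
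$$\mathbb P(h(x)=y)\ge\alpha-\Lambda\varepsilon_0^2/r^2=\alpha-\varepsilon/2. \tag{3}$$

Choose $\beta>0$ with $\beta|v|^2\le\|v\|^2$ for all $v$, and set
$$\sigma=\frac{\varepsilon\delta}{20\Lambda T},\qquad Q=\beta I+\frac1{\sigma^2}\sum_ua_ua_u^\top ,$$
where the sum is over internal nodes. There are fewer than $2^T$ of them, so we may take $M^2=5\cdot2^T/\sigma^2$.

Let $\Delta\sim\mathcal N(0,Q^{-1})$ be independent of $X\sim\mu$. Since $Q\succeq a_ua_u^\top/\sigma^2$, each $\langle a_u,\Delta\rangle$ has variance at most $\sigma^2$. Given that $X$ reaches $u$, the density of $\langle a_u,X\rangle$ is at most $1/\delta$ by (F2). The test at $u$ therefore separates $X$ from $X+\Delta$ with conditional probability at most $\mathbb E|\langle a_u,\Delta\rangle|/\delta\le\sigma/\delta$. Summing over the nodes,
$$\mathbb P\big(\mathrm{leaf}(X+\Delta)\ne\mathrm{leaf}(X)\big)\le\frac{T\sigma}\delta=\frac{\varepsilon}{20\Lambda}. \tag{4}$$

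By Markov's inequality, the inputs whose leaf changes with probability above $0.1$ have $\mu$-measure at most $\varepsilon/(2\Lambda)$. Their probability under the data is at most $\varepsilon/2$. Together with (3), this shows that with probability at least $\alpha-\varepsilon$ the correct label receives at least $0.9$ of the vote. As $\Phi^{-1}(0.9)>1$, the radius (1) is then at least $1/M\ge\exp(-\exp(CB^9))$. ∎

This is consistent with the known impossibility results, because the noise is very large outside a subspace of bounded dimension. Theorem 1 says that a robust label can always be read from such a subspace. Since the certificate needs only a constant lower bound on $p_1(x)$, the number of Monte Carlo samples is also independent of $d$.

For $2^k$ classes, build one tree for each bit of the label, with $\varepsilon/k$ in place of $\varepsilon$, and add the matrices $Q$. The same proof gives the theorem with $B$ replaced by $kB$.

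## 5. Input-Dependent Smoothing

The noise in Theorem 6 preserves every test in the tree, although each input meets at most $T$ of them. Adapting the noise to the input removes one exponential.

**Theorem 7.** *In the setting of Theorem 6, a Gaussian scheme with at most $\exp(CB^9)$ rounds satisfies the same conclusion with*
$$\hat r=\rho\exp(-CB^9).$$

*Proof.* Use the same tree, $\sigma$ and $\beta$, and run $T$ rounds starting from the root. At an internal node $u$, take $Q_k=\beta I+a_ua_u^\top/\sigma^2$, apply the test at $u$ to the noisy output, and move to the corresponding child. At a leaf, take $Q_k=\beta I$ and stay there. The base classifier returns the label of the final leaf.

We may take $M^2=5T/\sigma^2$. The walk leaves the noiseless path only by making an error at a node on that path, so the bound in (4) still applies. The rest of the proof is unchanged. ∎

We next show that Gaussian smoothing must lose exponentially in $1/r$, and that the assumption on the data cannot be dropped.

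**Theorem 8.** *Let the norm be $\ell_\infty$.*

*(a) Let $0<r\le1/500$, $n=\lfloor1/(500r)\rfloor$ and $d\ge n2^n$. There is a labelling of the uniform distribution on $[0,1]^d$ that admits robust accuracy $0.99$ at radius $r$, but for which every Gaussian scheme with certified accuracy $0.95$ at radius $\hat r$ has $\hat r\le Ce^{-c/r}$.*

*(b) There is a labelling of the uniform distribution on $\{0,1\}^d$ that admits robust accuracy $1$ at radius $1/3$, but for which every such scheme has $\hat r\le C/\sqrt d$.*

*Proof.* Let $\bar Q_x$ be the expectation of $\sum_kQ_k$ on input $x$. Averaging the constraint on $Q_k$ over $v\in\{-1,1\}^d$ gives $\operatorname{tr}\bar Q_x\le M^2$. By the chain rule, the relative entropy of the outputs on $x$ with respect to the outputs on $x+v$ is $\frac12\langle\bar Q_xv,v\rangle$.

Suppose $x$ and $x+v$ are certified at radius $\hat r>0$ with different labels, and put $z=M\hat r$. The label of $x$ has probability at least $\Phi(z)$ at $x$ and at most $\Phi(-z)$ at $x+v$. By data processing,
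$$\tfrac12\langle\bar Q_xv,v\rangle\ge(2\Phi(z)-1)\log\frac{\Phi(z)}{\Phi(-z)}\ge cM^2\hat r^2. \tag{5}$$
For the last step, the middle expression divided by $z^2$ is positive and continuous, with limits $4/\pi$ at zero and $1/2$ at infinity.

(a) We use the classical tribes function. Take $m=2^n$ disjoint blocks of $n$ coordinates. Call a block *full* if all its coordinates exceed $1/2$, and assign label $1$ exactly when some block is full. This rule is robust at $x$ unless the minimum of some block is within $r$ of $1/2$. That event has probability at most $(1+2r)^n-(1-2r)^n\le0.01$.

Draw $x$ conditioned on having no full block. Pick a block uniformly at random and resample it uniformly from $(1/2,1]^n$, obtaining $x+v$. Then $x+v$ is uniform conditioned on having exactly one full block. Both conditioning events have probability at least $1/4$. So with probability at least $1-2\cdot4\cdot0.05=0.6$, both points are correctly certified and (5) holds.

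On the other hand, $|v|^2\le n$, so $\langle\bar Q_xv,v\rangle$ is at most $n$ times the trace of $\bar Q_x$ on the chosen block. Its expectation is therefore at most $nM^2/m$. Hence $\hat r^2\le Cn2^{-n}$.

(b) Label each point by its parity. Rounding the coordinates and taking the parity is robust at radius $1/3$. Let $x$ be uniform, and obtain $x+v$ by flipping a random coordinate. Then (5) holds with probability at least $0.9$, while $\mathbb E\langle\bar Q_xv,v\rangle\le M^2/d$. ∎

## 6. Conclusion

On log-concave data, the size of the noise required for certification is no obstacle to dimension-free guarantees. In every norm, a robust decision depends essentially on boundedly many linear features, and a Gaussian that preserves those features certifies it. The remaining cost depends on the margin and is exponential in a power of $1/r$ for adaptive schemes. We do not know whether a single round can achieve a singly exponential bound, or whether non-Gaussian noise can certify nearly the full radius $r$. Finding the features efficiently from samples is also open.

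## A. Proof for Lemma 2

We use the Stein kernel of Courtade et al. (2019). Stein kernels have also been used to bound Fisher information in convex bodies by Colbrook & Stepaniants (2026).

For smooth Lipschitz $u$, (F1) gives
$$\big|\mathbb E[\langle X,v\rangle u(X)]\big|\le\sqrt\kappa\,|v|\,\big(\mathbb E|\nabla u(X)|^2\big)^{1/2}.$$
Apply the Riesz representation theorem on the closure of the gradients in $L^2(\mu;\mathbb R^d)$. The representing field is linear in $v$, so we obtain a matrix field $S$ with
$$\mathbb E[\langle X,v\rangle u(X)]=\mathbb E\langle S(X)v,\nabla u(X)\rangle,\qquad\mathbb E|S(X)v|^2\le\kappa|v|^2. \tag{6}$$
Taking $u$ linear shows that $\mathbb ES(X)=I$.

Let $n=\lceil8\kappa\rceil$. Take independent copies $X_{j,i}$ of $X$ and an independent standard Gaussian $G$. Choose $\gamma>0$ with $\gamma\,\mathbb E\|G\|\le1$, and then $J$ with $8^{-J}\le\gamma^2$. Define
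$$U_j=\frac1n\sum_{i=1}^nX_{j,i},\qquad S_j=\frac1n\sum_{i=1}^nS(X_{j,i}),\qquad Z=\sum_{j=1}^J2^{-j}U_j+\gamma G .$$
Then $\mathbb E\|Z\|\le2$, and $Z$ has a smooth positive density $q$.

Fix $v$, and put $v_0=v$ and $v_j=(I-S_j)v_{j-1}$. The vector $v_{j-1}$ depends only on the first $j-1$ blocks, and
$$\mathbb E|v_j|^2\le\frac\kappa n\,\mathbb E|v_{j-1}|^2\le8^{-j}|v|^2,\qquad v=\sum_{j=1}^JS_jv_{j-1}+v_J .$$
Let $u\in C_c^\infty$. Apply (6) to $X_{j,i}$ with all other variables fixed, and sum over $i$:
$$\mathbb E\langle S_jv_{j-1},\nabla u(Z)\rangle=2^jn\,\mathbb E\big[\langle U_j,v_{j-1}\rangle u(Z)\big].$$
Gaussian integration by parts handles $v_J$. Altogether, $\mathbb E\,\partial_vu(Z)=\mathbb E[Wu(Z)]$ with
$$W=\sum_{j=1}^J2^jn\langle U_j,v_{j-1}\rangle+\frac{\langle G,v_J\rangle}\gamma .$$
The summands are martingale differences, so
$$\mathbb EW^2\le\Big(n\sum_{j\ge1}4^j8^{1-j}+1\Big)|v|^2=(8n+1)|v|^2 .$$
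Finally, $-(\partial_vq/q)(Z)=\mathbb E[W\mid Z]$. The lemma follows from Jensen's inequality with $K=8n+1$. ∎

## B. Proof for Lemma 3

We bound information through a log-Sobolev inequality, as in Aras et al. (2019). Ours comes from the moment map of Cordero-Erausquin & Klartag (2015). We prove that every centered log-concave $X$, isotropic or not, satisfies
$$I\big(X;w(X)+sZ\big)\le\frac{eKL^2}{s^2}\,\mathbb E\|X\|^2. \tag{7}$$

We may assume that $X$ has density $e^{-V}$ with $V$ smooth and $\lambda_0I\preceq D^2V\preceq\lambda_1I$ for some $0<\lambda_0\le\lambda_1$. To see this, convolve its law with $\mathcal N(0,I/k)$, multiply by $e^{-|x|^2/k}$, normalize and recenter. These laws have the required form, and they converge to the original one weakly and in second moments. Mutual information is lower semicontinuous under weak convergence of the joint law, so (7) passes to the limit.

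We use three known results.

- **Contraction** (Caffarelli, 2000; Kolesnikov, 2011). Let $e^{-U_0}$ and $e^{-U_1}$ be probability densities with $D^2U_0\preceq b_0I$ and $D^2U_1\succeq b_1I\succ0$ in the sense of distributions. The Brenier map from the first to the second is $\sqrt{b_0/b_1}$-Lipschitz.

- **Curvature** (Kolesnikov, 2014). Let $\psi$ be smooth with $D^2\psi\succ0$, and suppose $\nabla\psi$ pushes $e^{-\psi}$ to $e^{-V}$ with $V$ smooth and convex. Then $\mathbb R^d$, with metric $D^2\psi$ and measure $e^{-\psi}$, has Bakry–Émery Ricci curvature at least $1/2$.

- **Functional inequalities** (Bakry et al., 2014, Sections 3.2, 4.7 and 5.7). On a complete weighted manifold with this curvature bound, the weighted Laplacian is essentially self-adjoint. Its semigroup $P_t$ and squared gradient $\Gamma$ satisfy
$$\operatorname{Ent}(u^2)\le4\,\mathbb E\,\Gamma(u),\qquad 2t\,\Gamma(P_tu)\le P_t(u^2). \tag{8}$$

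**Step 1: a moment map with a complete metric.** The use of contraction here follows Fathi (2019). Let $\mathcal K$ be the set of functions $u$ with
$$u(0)=0,\qquad\nabla u(0)=0,\qquad I/\lambda_1\preceq D^2u\preceq I/\lambda_0$$
in the sense of distributions. This set is convex and compact in $C^1_{\rm loc}$.

For $u\in\mathcal K$, let $\nabla\varphi_u$ be the Brenier map from the density proportional to $e^{-u}$ to $e^{-V}$. By contraction, this map is $1/\lambda_0$-Lipschitz and its inverse is $\lambda_1$-Lipschitz. Subtracting from $\varphi_u$ its tangent plane at $0$ therefore defines a map $\mathcal K\to\mathcal K$.

This map is continuous. If $u_k\to u$, the source densities converge and have uniform Gaussian tails. The maps $\nabla\varphi_{u_k}$ are uniformly Lipschitz and have mean zero under their sources, so they are locally uniformly precompact. Each limit point is the Brenier map for $u$, by uniqueness.

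The Schauder–Tychonoff theorem now gives $u\in\mathcal K$ and $b\in\mathbb R^d$ with $\nabla\varphi_u=\nabla u+b$. Both gradients have mean zero under the source, so $b=0$. Adding a constant to $u$, we obtain $\psi$ such that $\nabla\psi$ is bi-Lipschitz and pushes the probability density $e^{-\psi}$ to $e^{-V}$. Thus
$$\log\det D^2\psi=V(\nabla\psi)-\psi . \tag{9}$$
The right side is locally Lipschitz and $\psi$ is strictly convex. Interior regularity (Caffarelli, 1990) and Schauder estimates show that $\psi$ is smooth. The metric $D^2\psi\succeq I/\lambda_1$ is complete, so (8) applies.

**Step 2: a pointwise bound on the metric.** Write $(\psi^{ij})=(D^2\psi)^{-1}$. By (9), the weighted Laplacian is
$$\mathcal Lu=\sum_{i,j}\psi^{ij}\partial_{ij}u-\sum_j(\partial_jV)(\nabla\psi)\,\partial_ju .$$
Differentiating (9) gives $\mathcal L(\partial_k\psi)=-\partial_k\psi$.

Pass to the coordinates $x=\nabla\psi$. The measure becomes the law of $X$, and $\Gamma(u)=\langle\tau\nabla u,\nabla u\rangle$ with $\tau=D^2\psi\circ(\nabla\psi)^{-1}$. Each linear function $\ell_a(x)=\langle a,x\rangle$ lies in $L^2$ and satisfies $\mathcal L\ell_a=-\ell_a$. By essential self-adjointness, $P_t\ell_a=e^{-t}\ell_a$. The second inequality in (8) extends to $L^2$ by density, and at $t=1/2$ it gives
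$$\langle\tau(x)a,a\rangle\le e\int\langle a,x'\rangle^2\,P_{1/2}(x,dx')\qquad\text{for a.e. }x\text{ and all }a .$$
This is a variant of a bound of Klartag (2014) for measures of bounded support.

Sum this inequality over the rows $a$ of $Dw(x)$, and use $|Dw(x)x'|\le L\|x'\|$. Then integrate in $x$, using the invariance of the measure under $P_{1/2}$:
$$\mathbb E\operatorname{tr}\big(Dw\,\tau\,Dw^\top\big)(X)\le eL^2\,\mathbb E\|X\|^2. \tag{10}$$

**Step 3: the information bound.** Let $q_s$ be the density of $sZ$. Its Fisher information matrix is at most $(K/s^2)I$ by Lemma 2. For each $y$, the function $u_y(x)=q_s(y-w(x))^{1/2}$ is smooth and bounded, with bounded gradient. By the first inequality in (8),
$$I\big(X;w(X)+sZ\big)=\int\operatorname{Ent}(u_y^2)\,dy\le4\,\mathbb E\int\Gamma(u_y)(X)\,dy\le\frac K{s^2}\,\mathbb E\operatorname{tr}\big(Dw\,\tau\,Dw^\top\big)(X).$$
Together with (10), this proves (7). ∎

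## C. Proof for Lemma 4

Let $g(x)=\mathbb Ef(x+tZ)$ and $w=\nabla g$. The Gaussian summand of $Z$ makes $g$ smooth. Also $|g-f|\le2t$ and $\|w\|_*\le1$. Since $|\partial_vf|\le\|v\|$ almost everywhere, Lemma 2 and the Cauchy–Schwarz inequality give
$$|\partial_u\partial_vg(x)|=\frac1t\Big|\int\partial_vf(x+tz)\,\partial_uq(z)\,dz\Big|\le\frac{\sqrt K}t\,\|v\|\,|u| .$$
So Lemma 3 applies with $L=\sqrt K/t$. Put $s=p\eta/32$ and $Y=w(X)+sZ$. Then
$$I(X;Y)\le I_0:=\frac{eK^2}{t^2s^2}.$$

We decode by projection, as in Nikolov et al. (2013). Let $b$ be the point of the dual unit ball nearest to $Y$ in Euclidean distance. As $w(X)$ lies in that ball, $\langle Y-b,w(X)-b\rangle\le0$. Hence
$$|w(X)-b|^2\le s\langle Z,b-w(X)\rangle\le2s\|Z\| .$$
Thus $\mathbb E|w(X)-b|^2\le4s$. Moreover, $I(X;b)\le I_0$ by data processing.

The rest is the random coding argument of rate–distortion theory. Let $D$ be the density of the law of $(X,b)$ with respect to the product of its marginals. Since $z\log(1/z)\le1$, we have $\mathbb E(\log D(X,b))_+\le I_0+1$. Put $R=8(I_0+1)/p$ and
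$$\mathcal G=\big\{|w(X)-b|^2\le\eta,\ \ D(X,b)\le e^R\big\}.$$
By Markov's inequality, $\mathbb P(\mathcal G^c)\le4s/\eta+(I_0+1)/R=p/4$. So $\mathbb P(\mathcal G\mid X=x)\ge1/2$ for all $x$ outside a set of measure $p/2$. For each such $x$, an independent copy $b'$ of $b$ satisfies $|w(x)-b'|^2\le\eta$ with probability at least $e^{-R}/2$.

Let $a_1,\dots,a_N$ be independent copies of $b$, with $N=\lceil4e^R/p\rceil$. All of them miss a given such $x$ with probability at most $e^{-2/p}\le p/2$. The expected measure of the uncovered points is therefore at most $p$, and some choice of $a_1,\dots,a_N$ attains this bound. Finally, $\log N\le C/(t^2\eta^2p^3)$. ∎

## D. Proof for Lemma 5

Tracking a function of the covariance under successive conditioning is an idea from stochastic localization (Eldan, 2013). Here each step is a single cut.

A real random variable with density at most $D$ has mean distance at least $1/(4D)$ from any point, and variance at least $1/(12D^2)$. In both cases the uniform distribution is extremal.

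In this proof $X\sim\nu$. The quantity $|\langle a,\xi\rangle|$ is the mean distance of $\langle a,X\rangle$ from its median. By (F2), it is at least $\langle Aa,a\rangle^{1/2}/4$, which is the first claim. Each conditional law is at most $2\nu$, so applying (F2) in every direction also gives
$$A_\pm\succeq A/48. \tag{11}$$

Let $\zeta=\pm1$ indicate the side of the cut, and define
$$\tilde X=A^{-1/2}(X-m),\qquad b=\mathbb E[\zeta\tilde X],\qquad H=\mathbb E[\zeta\tilde X\tilde X^\top].$$
Then $|b|\le1$ and $\xi=A^{1/2}b$. Since $\mathbb E\zeta=0$, (F1) gives
$$\|H\|_{\rm HS}^2=\mathbb E\big[\zeta\langle H\tilde X,\tilde X\rangle\big]\le\big(\operatorname{Var}\langle H\tilde X,\tilde X\rangle\big)^{1/2}\le2\sqrt\kappa\,\|H\|_{\rm HS}.$$
Hence $\|H\|_{\rm HS}\le2\sqrt\kappa$. The conditional covariances are
$$A_\pm=A+G_\pm,\qquad G_\pm=A^{1/2}(\pm H-bb^\top)A^{1/2},$$
and the average of $G_+$ and $G_-$ is $-\xi\xi^\top$.

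Now write
$$\Psi(A)=\operatorname{tr}A+4\operatorname{tr}(I+A)^{-1}-3d .$$
The first term changes by $-|\xi|^2$ on average. For the second, put $J=(I+A)^{-1}$ and $J_\pm=(I+A_\pm)^{-1}$. The resolvent identity gives
$$J_\pm=J-JG_\pm J+JG_\pm J_\pm G_\pm J .$$
We have $\|A^{1/2}J\|_{\rm op}\le1/2$, and (11) gives $\|J_\pm^{1/2}A^{1/2}\|_{\rm op}^2\le48$. The average trace of $-JG_\pm J$ is therefore $|JA^{1/2}b|^2\le1/4$. The trace of the last term is
$$\|J_\pm^{1/2}G_\pm J\|_{\rm HS}^2\le12\,\|{\pm H}-bb^\top\|_{\rm HS}^2\le12(2\sqrt\kappa+1)^2 .$$
The second claim follows with $C_1=1+48(2\sqrt\kappa+1)^2$. ∎
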